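\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{Periodic or Chaotic: A Sign Criterion for Inter-Event Times
under Fast Region-Based Self-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-run behavior of the inter-event times (IETs) of a
linear system of any dimension under region-based self-triggered
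control. The regions are defined by quadratic threshold conditions,
all IETs are of a small order $\eps$, and initial states in a cone of
relative volume $O(\eps)$ are excluded. Suppose that the dominant
closed-loop mode is a simple complex pair and that the rescaled IETs
have a limiting profile on its plane. We show that the sign of one
explicit integral $\kappa$ then decides the outcome. If $\kappa<0$,
the IETs become exactly periodic after a bounded number of events,
with finitely many patterns, for all thresholds outside a set of
Hausdorff dimension zero. The same holds if the dominant eigenvalue is
real and simple. If $\kappa>0$, almost no initial state has eventually
periodic IETs. Under a nondegeneracy condition, and for all but
countably many thresholds, almost every IET sequence then follows one
of finitely many ergodic laws, each with entropy $(\kappa+o(1))\eps$
per unit time. The results cover periodic event-triggered control with
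a small relative threshold, for which both signs occur. In particular,
chaos persists at arbitrarily small thresholds.
\end{abstract}

\begin{IEEEkeywords}
Self-triggered control, Inter-event times, Periodic event-triggered
control, Chaos
\end{IEEEkeywords}

\section{Introduction}

A region-based self-triggered controller divides the state space into
finitely many cones and reads the next inter-event time (IET) from the
cone that contains the current sample. If the IETs fall into a
periodic pattern, a shared network can reserve slots for the loop in
advance. If they are chaotic, only their statistics can be planned
for. A designer therefore needs to know which of the two will happen.
This paper answers the question, by a formula, for rules that sample
fast.

\subsection{Literature review}

Region-based rules go back to~\cite{Fiter}. They include periodic
event-triggered control (PETC)~\cite{Heemels}, and hence the usual
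digital implementation of the relative threshold rule
of~\cite{Tabuada}. Our starting point is the work of Rajan and
Tallapragada~\cite{RT}. They relate constant and periodic IETs to
positively invariant subregions, and they give spectral conditions for
the existence and local stability of such subregions. Their conditions
test a given pattern. They leave open whether any pattern attracts the
trajectories, and what happens if none does. The average and
periodicity of IETs under general rules, and the design of rules for
scheduling, are listed there as future work.

Periodic and chaotic IETs were observed in~\cite{Velasco}. For planar
systems under continuous event-triggering with a small threshold,
Postoyan, Sanfelice and Heemels~\cite{PSH} show that the IETs
oscillate in a nearly periodic way when the closed-loop eigenvalues
are complex. The planar case is studied further in~\cite{RTplanar}.
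Gleizer and Mazo compute average IETs and entropy bounds from finite
abstractions~\cite{GMavg,GMchaos}. They exhibit chaotic traffic,
mainly for aggressive thresholds, and give a numerical example in
which periodic checking makes an orderly loop chaotic.

Our proofs borrow from two parts of dynamics. The first is the typical
periodicity of piecewise contractions, known on the
interval~\cite{NPR} and for various multidimensional
classes~\cite{Chazelle,GP,JL}. Counting itineraries to bound the
exceptional parameters is an idea from that literature,
and~\cite{Gaivao} obtains exceptional sets of dimension zero for
affine interval maps. We can vary only one scalar, so we prove the
version that we need. The second is the ergodic theory of piecewise
expanding and piecewise hyperbolic maps~\cite{LY,Pesin}, from which we
take the method of growth lemmas~\cite{CM}.

\subsection{Contributions}

The main result, Theorem~\ref{thm:main}, concerns rules with quadratic
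boundaries whose IETs are all of a small order $\eps$. It holds in
every dimension, for initial states outside a cone of relative volume
$O(\eps)$. When the dominant closed-loop mode is a simple complex
pair, it is stated in terms of
\[
 \kappa=\frac1{2\pi}\int_0^{2\pi}T(\theta)\,
        \re\big(\beta\e^{2\ii\theta}\big)\,d\theta .
\]
Here $\eps T(\theta)$ is the limiting IET at phase $\theta$ of that
mode, and $\beta$ is an explicit constant of the plant and the gain.
Apart from a negligible set of thresholds, $\kappa<0$ gives exactly
periodic IETs, and so does a simple real dominant eigenvalue. With the
same proviso and nondegenerate boundaries, $\kappa>0$ gives chaotic
IETs with finitely many statistical steady states and entropy rate
$(\kappa+o(1))\eps$.

Unlike the tests of~\cite{RT,GMavg,GMchaos}, the criterion needs no
candidate pattern and no abstraction. It also separates loops that the
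first-order description of~\cite{PSH} cannot tell apart. We give two
plants with the same closed-loop matrix, and thus the same IET
function to first order, of which one is periodic and the other
chaotic under PETC. To our knowledge, this is the first proof that
PETC traffic can be chaotic at arbitrarily small thresholds. For a
chaotic loop, we also find, to leading order, the least loss of
average IET at which earlier triggering makes the traffic periodic.
We do not classify the case $\kappa=0$ or rules with long IETs.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\avg f$ is the mean of a
$2\pi$-periodic function $f$. A word $w=w_0w_1\cdots$ is a finite or
infinite sequence in $\{1,\dots,r\}$, and $w|k$ is its prefix of
length $k$. We identify a finite word with the cylinder of its
infinite extensions. An infinite word is \emph{generic} for a
shift-invariant probability measure $\mu$ if every finite word $w$
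occurs in it with frequency $\mu(w)$. We use the Birkhoff,
Poincar\'e recurrence, ergodic decomposition and
Shannon--McMillan--Breiman (SMB) theorems in their standard forms.

\section{Problem Setup}

We first fix the plant and the class of rules, and then define the two
regimes.

\subsection{System Dynamics}

Let $n\ge2$, let $x\in\R^n$, and consider
\begin{equation}\label{eq:sys}
 \dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Then $x(t_k+\tau)=G(\tau)x(t_k)$ between events, where
$G(\tau)=\e^{A\tau}+\int_0^\tau\e^{As}BK\,ds$. We take $A_c:=A+BK$ to
be Hurwitz. Comparing Taylor series gives
\begin{equation}\label{eq:taylor}
 G(\tau)=\e^{A_c\tau}-\tfrac12\tau^2BKA_c+O(\tau^3).
\end{equation}
The following assumption holds for generic $A_c$.
\begin{itemize}
\item[\textbf{(A1)}] The eigenvalues of $A_c$ with the largest real
part $\alpha$ are either one simple real eigenvalue (the \emph{real
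case}) or one simple pair $\lambda,\bar\lambda$, where
$\lambda=\alpha+\ii\omega$ and $\omega>0$ (the \emph{complex case}).
\end{itemize}
Let $E$ be the corresponding real line or plane, let $F$ be its
$A_c$-invariant complement, and write $x=x_E+x_F$. In the complex
case, choose $v$ and $p$ with $A_cv=\lambda v$,
$p^{T}A_c=\bar\lambda p^{T}$ and $p^{T}\bar v=1$. Put
$e(\theta):=\re(v\e^{\ii\theta})$ and
\begin{equation}\label{eq:beta}
 \beta:=\lambda\,p^{T}BKv,\qquad
 \psi(\theta):=\re\big(\beta\e^{2\ii\theta}\big).
\end{equation}

We fix an inner product, with norm $|\cdot|$, and a number $\varrho>0$
such that $E\perp F$ and
$|\e^{A_ct}y|\le\e^{(\alpha-2\varrho)t}|y|$ for $y\in F$ and $t\ge0$.
In the complex case we also require $|\re(vz)|=|z|$ for
$z\in\mathbb C$. Let $S$ be the unit sphere of this norm.

\subsection{Region-Based Self-Triggering Rule}

A rule consists of the following data:
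\begin{itemize}
\item distinct IETs $\tau_1,\dots,\tau_r>0$, with each $G(\tau_i)$
invertible;
\item functions $g_1,\dots,g_m$, each a ratio of quadratic forms with
positive definite denominator;
\item a table $\iota:\{0,1\}^m\to\{1,\dots,r\}$ and a threshold
$\sigma\in\R$.
\end{itemize}
The cone $R_i$ is the set of $x\ne0$ with $\iota(b)=i$, where $b_j=1$
exactly when $g_j(x)>\sigma$. The rule sets
\begin{equation}\label{eq:rule}
 t_{k+1}-t_k=\tau_i\quad\text{if }x(t_k)\in R_i .
\end{equation}

For a word $w$ of length $k$, let $t(w)=\sum_{l<k}\tau_{w_l}$ and
\[
 G_w=G(\tau_{w_{k-1}})\cdots G(\tau_{w_0}),\qquad
 \gamma_w(x)=\frac{G_wx}{|G_wx|}.
\]
The gamma map $\gamma:S\to S$ of~\cite{RT} equals $\gamma_i$ on $R_i$.
The \emph{itinerary} of $x$ lists the regions visited by its orbit. It
carries the same information as the IET sequence.

For compactness arguments we allow ties to be broken either way. Given
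a compact interval $I$, let $D_I:=\bigcup_jg_j^{-1}(I)\subset S$. We
call a letter $i$ \emph{$I$-admissible} at $x$ if $i=\iota(b)$ for
some $b$ such that $g_j(x)\ge\min I$ when $b_j=1$, and
$g_j(x)\le\max I$ when $b_j=0$. A word $w$ is $I$-admissible from $x$
if each $w_k$ is $I$-admissible at $x_k:=\gamma_{w|k}(x)$. For
$I=\{\sigma\}$ we write $D_\sigma$ and say \emph{admissible}.
Itineraries are admissible, and admissibility is a closed condition.
Outside $D_I$, exactly one letter is $I$-admissible.

Fast sampling is modeled by a family of rules indexed by a sequence
$\eps\to0$. All the data of the rule, including $r$, $m$ and $\sigma$,
may depend on $\eps$.
\begin{itemize}
\item[\textbf{(A2)}] There are constants $0<a\le\bar a$ such that
$\tau_i\in[a\eps,\bar a\eps]$ for every letter $i$ that is admissible
at some point.
\item[\textbf{(A3)}] In the complex case, there is a \emph{profile}
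$T$ such that, for almost every $\theta$, we have
$\tau_{i_\eps}/\eps\to T(\theta)$ whenever $i_\eps$ is admissible at
$x_\eps$ and $x_\eps\to e(\theta)$.
\end{itemize}
The description of the chaotic regime needs one more condition.
\begin{itemize}
\item[\textbf{(A4)}] There is a neighborhood of $E$ in the space of
planes such that, for small $\eps$, no $g_j$ is identically $\sigma$
on a plane in this neighborhood.
\end{itemize}
These assumptions hold for a fixed partition whose IETs are scaled by
$\eps$, provided no $g_j$ is identically $\sigma$ on $E$. We verify
them for PETC in Corollary~\ref{cor:petc}.

\subsection{Objective}

With the constant $M$ of Lemma~\ref{lem:cone} below, define
\[
 \cC:=\{|x_F|\le M\eps|x_E|\},\qquad
 \cU:=\{|x_E|\ge M\eps|x_F|\}.
\]
The complement of $\cU$ has relative volume $O(\eps^{\dim E})$. It is
empty in the planar complex case. We distinguish two regimes.
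\begin{itemize}
\item[\textbf{(P)}] There are finitely many periodic patterns such
that, from every nonzero state in $\cU$, the IETs follow one of them
after a uniformly bounded number of events. The direction of the state
converges to an asymptotically stable periodic orbit of $\gamma$ that
avoids $D_\sigma$.
\item[\textbf{(C)}] There are finitely many ergodic shift-invariant
measures, each of positive entropy, such that the itinerary of almost
every state in $\cU$ is generic for one of them.
\end{itemize}
In either regime the average IET exists for almost every state in
$\cU$ and takes finitely many values. Our goal is to show that, in the
complex case, the regime is selected by the sign of
\begin{equation}\label{eq:kappa}
 \kappa=\kappa(T):=\avg{T\psi}.
\end{equation}

\section{Analysis of Evolution of Inter-Event Times}

Up to Theorem~\ref{thm:main}, we assume (A1)--(A3) and take $\eps$
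sufficiently small. We begin by showing that only the phase of the
dominant mode can fail to contract.

\begin{lem}\thmtitle{Invariant cones}\label{lem:cone}
Let $q:=\e^{-\varrho a\eps}$. There is a constant $M$, depending only
on the system, $a$ and $\bar a$, such that the following hold for
words whose letters satisfy $\tau_i\in[a\eps,\bar a\eps]$.
\begin{enumerate}
\item The cones $\cC$ and $\cU$ are invariant under $G_w$, and
$G_w\cU\subset\cC$ for all sufficiently long $w$.
\item For every finite or infinite $w$ there is a subspace $F_w$ of
dimension $\dim F$, on which $|f_E|\le M\eps|f_F|$, such that
\begin{equation}\label{eq:dom}
 |G_{w|k}f|\le q^k|f|\,|G_{w|k}x|
\end{equation}
for all $f\in F_w$, all $x\in\cC\cap S$ and all prefixes $w|k$.
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:taylor}, $\hat G:=\e^{-\alpha\tau_i}G(\tau_i)$ is within
$C_0\eps^2$ of a linear map that is an isometry of $E$ and contracts
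$F$ by the factor $q^2$. If $x$ has slope
$s=|x_F|/|x_E|\le1/(M\eps)$, the slope of $\hat Gx$ is therefore at
most
\[
 \frac{q^2s+C_0\eps^2(1+s)}{1-C_0\eps^2(1+s)}.
\]
This bound increases with $s$. For $M\eps\le s\le1/(M\eps)$ it is at
most $s(q^2+2C_0\eps/M)/(1-2C_0\eps/M)$. The latter is at most $qs$ if
$M>4C_0/(\varrho a)$ and $\eps$ is small. The first claim follows.

For finite $w$, take $F_w=G_w^{-1}F$. Since $\cU$ is invariant, no
image $G_{w|k}f$ of a nonzero $f\in F_w$ lies in $\cU$. Outside $\cU$
we have $|\hat Gf|\le(q^2+O(\eps^2))|f|$, and in $\cC$ we have
$|\hat Gx|\ge(1-O(\eps^2))|x|$. The ratio of the two factors is at
most $q$, which gives~\eqref{eq:dom}. For infinite $w$, take any limit
point of the subspaces $F_{w|k}$.
\end{proof}

We call a subspace $\ell\subset\cC$ of dimension $\dim E$
\emph{horizontal}. These subspaces are the graphs of the linear maps
$Y:E\to F$ of norm at most $M\eps$, and they cover $\cC$. Let $X$ be
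the compact set of triples $(x,\ell,w)$ in which $\ell$ is horizontal,
$x\in\ell\cap S$, and $w$ is an infinite word admissible from $x$.
Applying the letter $w_0$ to $x$ and $\ell$ and shifting $w$ defines a
continuous map $\Phi:X\to X$.

In the complex case, we parametrize each \emph{horizontal circle}
$\ell\cap S$ by the phase $\theta$ for which $x_E=|x_E|e(\theta)$. The
tangent vector $\partial_\theta$ has norm close to one. For a point of
$X$, let $J_k=d\theta_k/d\theta_0$ be the derivative at $x$ of
$\gamma_{w|k}$ restricted to $\ell\cap S$. Now split a tangent vector
$\xi$ at $x$ along $\ell\oplus F_w$. Since $D\gamma_{w|k}(x)x=0$,
inequality~\eqref{eq:dom} gives
\begin{equation}\label{eq:deriv}
 D\gamma_{w|k}(x)\xi=s\,J_k\,\partial_\theta+O(q^k|\xi|),
\end{equation}
where the scalar $s=O(|\xi|)$ does not depend on $k$. In the real case
the first term is absent.

\begin{lem}\thmtitle{Growth of phase differences}\label{lem:phase}
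In the complex case, as $\eps\to0$, uniformly on $X$ and in $k$,
\begin{align}
 \log J_k&=\eps(\kappa+o(1))\,t(w|k)+O(\eps),\label{eq:J}\\
 \eps k&=(\avg{1/T}+o(1))\,t(w|k)+O(1).\label{eq:rate}
\end{align}
\end{lem}
\begin{proof}
On horizontal planes we use the coordinate $z\in\mathbb C$ defined by
$x_E=\re(vz)$, that is, $z=2\bar p^{T}x$. The compression of $BKA_c$
to $E$ is $z\mapsto\beta_0z+\bar\beta\bar z$, where
$\beta_0=\lambda\bar p^{T}BKv$. By~\eqref{eq:taylor}, the block of
$G(\tau)$ from $F$ to $E$ is $O(\eps^2)$, while $|x_F|=O(\eps|z|)$.
Hence $\e^{-\alpha\tau}G(\tau)$ acts as
\[
 z\mapsto\e^{\ii\omega\tau}
 \big(z-\tfrac12\tau^2(\beta_0z+\bar\beta\bar z)\big)
\]
plus a real-linear map of norm $O(\eps^3)$.

The determinant of this action is $1-\tau^2\re\beta_0+O(\eps^3)$. The
image of $\e^{\ii\theta}$ has squared modulus
$1-\tau^2\re\beta_0-\tau^2\psi(\theta)+O(\eps^3)$. The derivative of
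the induced circle map $\theta\mapsto\theta'$ is the ratio of these
two numbers. Thus
\[
 \theta'=\theta+\omega\tau+O(\eps^2),\qquad
 \log\frac{d\theta'}{d\theta}=\tau^2\psi(\theta)+O(\eps^3).
\]
Lift the phases $\theta_l$ to $\R$, and let $\tilde T$ equal
$\tau_{w_l}/\eps$ on $[\theta_l,\theta_{l+1})$. Summing over $l<k$, we
obtain
\begin{align*}
 \log J_k&=\frac\eps\omega\int_{\theta_0}^{\theta_k}
            \tilde T\psi\,d\theta+O(k\eps^3),\\
 \eps k&=\frac{1+O(\eps)}\omega\int_{\theta_0}^{\theta_k}
            \frac{d\theta}{\tilde T}.
\end{align*}

Let $d_\eps(\theta)$ be the largest value of $|\tau_i/\eps-T(\theta)|$
over the letters admissible at points within $\sqrt\eps$ of
$e(\theta)$. For $\theta\in[\theta_l,\theta_{l+1})$, the point $x_l$
is within $O(\eps)$ of $e(\theta)$, so $|\tilde T-T|\le d_\eps$. By
(A2), (A3) and dominated convergence, $\avg{d_\eps}\to0$. Now split
the integrals into full turns and a bounded remainder. The claims
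follow because $\theta_k-\theta_0=\omega(1+O(\eps))t(w|k)$ and
$k\eps\le t(w|k)/a$.
\end{proof}

We say that the rule is \emph{contracting} in the real case or if
$\kappa<0$, and \emph{expanding} if $\kappa>0$. In the next three
subsections $\eps$ is fixed, and constants may depend on the rule. For
a contracting rule, \eqref{eq:deriv} and~\eqref{eq:J} show that
$D\gamma_{w|k}(x)\to0$ uniformly on $X$. For an expanding rule,
\begin{equation}\label{eq:exp}
 J_k\ge c_0\Lambda^k\quad\text{on }X,
\end{equation}
for some $c_0>0$ and $\Lambda>1$.

\subsection{Visits to the switching set}

The derivative estimates do not account for the discontinuities of
$\gamma$. We now show that trajectories meet these only rarely.

\begin{lem}\thmtitle{Regular thresholds}\label{lem:sard}
Let $\mathcal F$ be the set of all functions $g_j\circ\gamma_w$ with
$w$ finite or empty. There is a countable set $\Sigma_0$, depending
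only on $\mathcal F$, with the following property. If
$\sigma\notin\Sigma_0$, then at every $x\in S$ there is a tangent
vector $\xi$ such that $df(x)\xi=1$ for all $f\in\mathcal F$ with
$f(x)=\sigma$.
\end{lem}
\begin{proof}
For $f_0,\dots,f_d\in\mathcal F$ with $d\ge0$, let $N$ be the set of
points of $S$ where $f_0=\dots=f_d$ and the differentials of
$f_1-f_0,\dots,f_d-f_0$ are independent. This is a smooth
semialgebraic manifold. By the semialgebraic Sard theorem~\cite{BCR},
the rational function $f_0|_N$ has finitely many critical values. Let
$\Sigma_0$ be the union of these values over all such tuples.

Fix $x$ and $\sigma\notin\Sigma_0$, and consider the functions
$f\in\mathcal F$ with $f(x)=\sigma$. We may assume that there is one,
say $f_0$. Choose $f_1,\dots,f_d$ among them so that the covectors
$d(f_l-f_0)(x)$ form a basis of the span of all $d(f-f_0)(x)$. Then
$x\in N$, and $x$ is not a critical point of $f_0|_N$. So some
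$\xi\in T_xN$ has $df_0(x)\xi=1$. Every $d(f-f_0)(x)$ vanishes on
$T_xN$, which proves the claim.
\end{proof}

\begin{lem}\thmtitle{Switching is rarely ambiguous}\label{lem:rare}
Let the rule be contracting or expanding, and let
$\sigma\notin\Sigma_0$. Then every $\Phi$-invariant probability
measure gives zero mass to $\{x\in D_\sigma\}$. Moreover, for each
$\zeta>0$ there are $\delta>0$ and $k_0$ such that, for every point of
$X$ and every $k\ge k_0$, at most $\zeta k$ of the points
$x_0,\dots,x_{k-1}$ lie in $D_{[\sigma-\delta,\sigma+\delta]}$.
\end{lem}
\begin{proof}
If the first claim fails, some ergodic measure gives positive mass to
$\{g_j=\sigma\}$ for some $j$. Almost every point then has infinitely
many times $k$ with $g_j(x_k)=\sigma$. At these times,
Lemma~\ref{lem:sard} gives
\[
 1=dg_j(x_k)\,D\gamma_{w|k}(x)\xi .
\]
For a contracting rule the right side tends to zero, which is
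impossible.

For an expanding rule, \eqref{eq:deriv} turns this identity into
$1=sJ_k\,\partial_\theta g_j(x_k)+O(q^k)$, where $J_k\to\infty$. Along
these times, $\partial_\theta g_j(x_k)$ is therefore eventually
nonzero and tends to zero. But $\partial_\theta g_j$ is a continuous
function on $X$. By Poincar\'e recurrence, almost every orbit that
visits one of the sets
$\{g_j=\sigma,\ |\partial_\theta g_j|\ge1/l\}$, $l=1,2,\dots$, visits
it infinitely often. This is again a contradiction.

If the second claim fails, there are orbit segments of lengths tending
to infinity whose empirical measures give mass at least $\zeta$ to
$D_{[\sigma-\delta,\sigma+\delta]}$, with $\delta\to0$. These sets are
closed and decrease to $D_\sigma$. A weak limit of the empirical
measures is thus invariant and gives mass at least $\zeta$ to
$D_\sigma$, contrary to the first claim.
\end{proof}

Let $\mathcal W_k(y,I,\zeta)$ be the set of words of length $k$ that
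are $I$-admissible from $y$ and for which at most $\zeta k$ of the
points $y_0,\dots,y_{k-1}$ lie in $D_I$. Then
\begin{equation}\label{eq:count}
 \#\mathcal W_k(y,I,\zeta)\le r^{\zeta k}.
\end{equation}
Indeed, if each letter is drawn uniformly from the $I$-admissible
ones, every such word has probability at least $r^{-\zeta k}$.

\subsection{Convergence of IETs to a periodic sequence}

Let $y$ range over a countable dense subset of $S$, let $I$ range over
the compact intervals with rational endpoints, and let $\zeta$ and $c$
range over the positive rationals. Define $\Sigma(y,I,\zeta,c)$ as the
set of $\sigma$ such that, for infinitely many $k$,
\[
 |g_j(\gamma_w(y))-\sigma|\le\e^{-ck}
\]
for some $j$ and some $w\in\mathcal W_k(y,I,\zeta)$. For each $k$,
this condition describes at most $mr^{\zeta k}$ intervals of length
$2\e^{-ck}$. So the set has Hausdorff dimension at most
$\zeta\log r/c$. It follows that
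\begin{equation}\label{eq:Sigma}
 \Sigma:=\Sigma_0\cup\bigcup_c\bigcap_\zeta\bigcup_{y,I}
         \Sigma(y,I,\zeta,c)
\end{equation}
has Hausdorff dimension zero.

\begin{prop}\thmtitle{Periodic regime}\label{prop:P}
If the rule is contracting and $\sigma\notin\Sigma$, then (P) holds.
\end{prop}
\begin{proof}
Choose $L$ so that $D\gamma_{w|L}(x)$ has norm at most $1/4$ on $X$.
Its norm is then at most $1/2$ on a ball of fixed radius $r_0$ around
$x$. By iteration, there are a constant $C$ and a rational $c>0$ such
that $\gamma_{w|k}$ is $C\e^{-2ck}$-Lipschitz on this ball, for every
$k$ and every point of $X$. By~\eqref{eq:Sigma}, there is $\zeta$ such
that $\sigma\notin\Sigma(y,I,\zeta,c)$ for all $y$ and $I$. Let
$\delta$ be given by Lemma~\ref{lem:rare} for this $\zeta$.

Take any orbit of $\Phi$. Its limit set carries an invariant
probability measure. By Lemma~\ref{lem:rare} and Poincar\'e
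recurrence, the limit set contains a recurrent point $(x,\ell,w)$ with
$x_k\notin D_\sigma$ for all $k$. Choose $y$ so close to $x$ that the
points $y_k=\gamma_{w|k}(y)$ satisfy
\[
 |g_j(y_k)-g_j(x_k)|\le\tfrac\delta4\e^{-2ck}\quad\text{for all }j,k.
\]
Choose $I$ containing $[\sigma-\frac\delta4,\sigma+\frac\delta4]$ and
contained in $[\sigma-\frac\delta2,\sigma+\frac\delta2]$. Then $w$ is
$I$-admissible from $y$, and $y_k\in D_I$ implies
$x_k\in D_{[\sigma-\delta,\sigma+\delta]}$. Hence
$w|k\in\mathcal W_k(y,I,\zeta)$ for large $k$. By the choice of
$\zeta$, we get $|g_j(y_k)-\sigma|>\e^{-ck}$ for all $j$ and all large
$k$. Since no $x_k$ lies in $D_\sigma$, there is $c'>0$ with
\[
 |g_j(x_k)-\sigma|\ge c'\e^{-ck}\quad\text{for all }j,k.
\]

Compare this margin with the Lipschitz constant $C\e^{-2ck}$. There is
a closed ball $O$ around $x$ such that, from each of its points, $w$
is the only admissible word and the orbit avoids $D_\sigma$. By
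recurrence, some $\gamma_{w|k}$ is a contraction of $O$ into its
interior. Since $x_k\in O$, the word $w$ equals its $k$-th shift. The
fixed point of the contraction lies on an asymptotically stable
periodic orbit of $\gamma$ that attracts $O$.

The original orbit accumulates at $x$, so it enters the interior of
$O$. Entering that interior at a given time is an open condition on
$X$. By compactness, finitely many balls and a bounded time suffice
for all of $X$. Lemma~\ref{lem:cone} extends the conclusion from $\cC$
to $\cU$.
\end{proof}

Each fixed point in this proof spans an asymptotically stable
positively invariant ray of its pattern, in the terminology
of~\cite{RT}. In this regime, such rays therefore account for every
trajectory that starts in $\cU$.

\subsection{Chaotic evolution of IETs}

In this subsection the rule is expanding, (A4) holds, and
$\sigma\notin\Sigma_0$. For a subset $V$ of a horizontal circle, $|V|$
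denotes its length in the phase coordinate. For a Borel set
$Q\subset S$, let $\len Q:=\sup_\ell|Q\cap\ell|$, where $\ell$ ranges
over the horizontal planes. Partitions are understood up to finite
sets.

\begin{lem}\thmtitle{Growth of arcs}\label{lem:growth}
There are constants $C$ and $L$ with the following property. For every
$k$, each arc $W$ of a horizontal circle has a finite partition into
arcs $V$, on each of which the first $k$ letters of the itinerary are
constant, such that
\begin{equation}\label{eq:growth}
 \sum_V\frac{|V|}{|\gamma^kV|}\le C\big(2^{-k/L}+|W|\big).
\end{equation}
Moreover, for every Borel set $Q$,
\begin{equation}\label{eq:spread}
 |W\cap\gamma^{-k}Q|\le C\big(2^{-k/L}+|W|\big)\len Q .
\end{equation}
\end{lem}
\begin{proof}
If the first $k$ letters are constant on an arc $V$,
then~\eqref{eq:exp} gives $|\gamma^lV|\le2\pi/(c_0\Lambda^{k-l})$ for
$l\le k$. The one-step functions $\log(d\theta'/d\theta)$ are
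uniformly Lipschitz in $\theta$. Summing a geometric series shows that
$J_k$ varies on $V$ by at most a constant factor $\Delta$.

Fix $\zeta$ with $r^\zeta<\Lambda$, and let $k_0$ be given by
Lemma~\ref{lem:rare}. Choose $L\ge k_0$ so that
$N:=(4mL+1)r^{\zeta L}$ satisfies $\Delta N/(c_0\Lambda^L)\le1/2$. By
Lemma~\ref{lem:rare} and~\eqref{eq:count}, at most $r^{\zeta L}$ words
of length $L$ are admissible from any $x\in\cC\cap S$. Admissibility
is closed, so all points near $x$ follow one of these words. By
compactness, there is $\delta_0>0$ such that at most $r^{\zeta L}$
words of length $L$ occur on any horizontal arc of length at most
$\delta_0$.

Whether a point follows a given word of length $L$ depends on the
signs of $mL$ quadratic forms. By (A4), each form has at most four
zeros on the circle. So an arc of length at most $\delta_0$ splits
into at most $N$ arcs on which the first $L$ letters are constant.

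We now build the partitions at the times $k=lL$, starting from
$\{W\}$. Let $Z_l$ be the sum in~\eqref{eq:growth}. For each piece
$V$, cut $\gamma^kV$ into at most $|\gamma^kV|/\delta_0+1$ arcs of
length at most $\delta_0$. Split each of them as above, and pull the
resulting arcs back to $V$. Every new piece $V'\subset V$ satisfies
\[
 \frac{|V'|}{|\gamma^{k+L}V'|}\le
 \frac{\Delta}{c_0\Lambda^L}\,\frac{|V|}{|\gamma^kV|}.
\]
Thus $Z_{l+1}\le\frac12(Z_l+|W|/\delta_0)$. Since $Z_0=1$, we get
$Z_l\le2^{-l}+|W|/\delta_0$.

At an intermediate time, each piece splits into a bounded number of
arcs, and each ratio grows by at most the factor $\Delta/c_0$. This
proves~\eqref{eq:growth}. Finally,
$|V\cap\gamma^{-k}Q|\le\Delta\,(|V|/|\gamma^kV|)\len Q$, and summing
over $V$ gives~\eqref{eq:spread}.
\end{proof}

For a set $Z$ of infinite words, let $[Z]$ be the set of points of $S$
whose itinerary is in $Z$. Let $\PP(Z)$ be the normalized surface
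measure of $[Z]$. The next lemma compares every horizontal circle with
the single measure $\PP$. For $0<\delta<1$, put
\[
 \Gamma_\delta:=\{x\in S:\ |g_j(\gamma^kx)-\sigma|>\delta q^k
 \text{ for all }j,k\}.
\]

\begin{lem}\thmtitle{Comparison with surface measure}\label{lem:compare}
There are constants $C$, independent of $\delta$, and $C_\delta$ such
that $\len(S\setminus\Gamma_\delta)\le C\sqrt\delta$ and
\begin{equation}\label{eq:compare}
 |\ell\cap\Gamma_\delta\cap[Z]|\le C_\delta\,\PP(Z)
\end{equation}
for every horizontal plane $\ell$ and every Borel set $Z$.
\end{lem}
\begin{proof}
At the point $e(\theta)+Ye(\theta)$, the numerator of $g_j-\sigma$ has
the form $c_1+c_2\cos(2\theta+c_3)$. By (A4) and compactness,
$|c_1|+|c_2|$ is bounded away from zero uniformly in $Y$. Hence
$\len\{|g_j-\sigma|\le s\}=O(\sqrt s)$. Apply~\eqref{eq:spread} with
$s=\delta q^k$ and sum over $j$ and $k$. This gives the first claim.

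Now let $w$ be a word of length $k$, let
$x\in\ell\cap\Gamma_\delta\cap[w]$, and let $f\in F_w$.
By~\eqref{eq:dom},
\[
 |\gamma_{w|l}(x+f)-\gamma_{w|l}(x)|\le2q^l|f|,\qquad l\le k.
\]
The $g_j$ are Lipschitz on $S$. So there is a constant $c\in(0,1)$
such that the itinerary of $x+f$ also begins with $w$ whenever
$|f|\le c\delta$. The vectors $s(x+f)$, with such $x$ and $f$ and with
$0<s\le1/2$, lie in the unit ball. Since $\ell$ and $F_w$ are nearly
orthogonal, they fill a volume of at least a constant times
$\delta^{n-2}|\ell\cap\Gamma_\delta\cap[w]|$. This
proves~\eqref{eq:compare} for cylinders. Both sides are finite
measures in $Z$, so it holds for all Borel sets.
\end{proof}

To pass from circles to the whole state space, we use the following
fact.
\begin{itemize}
\item[$(*)$] If a Borel set is null on every horizontal circle, then
it is null in $\cC\cap S$. The states whose orbits visit its
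intersection with $\cC$ also form a null set.
\end{itemize}
The first part is Fubini's theorem in $(Y,\theta)$. Indeed, for each
$\theta$ the map $Y\mapsto Ye(\theta)$ sends Lebesgue measure on the
ball of radius $M\eps$ to a measure equivalent to Lebesgue measure on
the corresponding ball of $F$. The second part holds because the
$\gamma_w$ are countably many diffeomorphisms.

\begin{prop}\thmtitle{Chaotic regime}\label{prop:C}
If the rule is expanding, (A4) holds and $\sigma\notin\Sigma_0$, then
(C) holds. For each of the measures, the entropy divided by the mean
IET is $(\kappa+o(1))\eps$.
\end{prop}
\begin{proof}
Let $\nu$ be a probability measure with a density on a horizontal
circle, and let $\nu_k(Z):=\nu(\gamma^{-k}[Z])$. Approximate the
density in $L^1$ by step functions. Then~\eqref{eq:spread} and
Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:key}
 \limsup_{k\to\infty}\nu_k(Z)\le C\len[Z]
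 \le C'_\delta\,\PP(Z)+C'\sqrt\delta
\end{equation}
for every $\delta$. The constants do not depend on $\nu$ or $Z$.

Call a Borel set $Z$ \emph{visible} if it equals its preimage under
the shift and $\len[Z]>0$. For such a set, let $\nu$ be normalized
length on $[Z]\cap\ell$ for a suitable $\ell$. Then $\nu_k(Z)=1$ for
all $k$. Let $\mu$ be a weak limit point of $\frac1k\sum_{l<k}\nu_l$.
It is shift-invariant, and~\eqref{eq:key} has three consequences.
\begin{enumerate}
\item $\PP(Z)\ge p_0$ for a constant $p_0>0$ independent of $Z$. To
see this, fix $\delta$ with $C'\sqrt\delta\le1/2$.
\item $\mu(O)\le C\len[O]$ for every finite union $O$ of cylinders.
\item $\mu(Z)=1$. Indeed, for closed $Z'\subset Z$ we have
\[
 \mu(Z')\ge1-C'_\delta\,\PP(Z\setminus Z')-C'\sqrt\delta .
\]
Choose $\delta$ small, and then use the inner regularity of $\PP$.
\end{enumerate}

\emph{Existence of frequencies.} The words that are not generic for
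any ergodic measure form an invariant Borel set. This set is null for
every invariant measure, so by 3) it is not visible. On each
horizontal circle, almost every $x$ thus has an itinerary that is
generic for an ergodic measure $\mu_x$.

\emph{Finiteness.} Let $\mu$ be in the support of the distribution of
$\mu_x$ on some horizontal circle. For each neighborhood of $\mu$, the
words that are generic for a measure in that neighborhood form a
visible set. By 1), this set has $\PP$-measure at least $p_0$.
Shrinking the neighborhood, we see that the words generic for $\mu$
itself have $\PP$-measure at least $p_0$. So at most $1/p_0$ measures
occur, over all circles together. By $(*)$ and Lemma~\ref{lem:cone},
they account for almost every state in $\cU$.

\emph{Entropy.} Let $\mu$ be one of these measures, with entropy
$h_\mu$ and mean IET $\bar\tau$. Its generic words form a visible set.
The limit measure built from this set is $\mu$ itself, by 3), so $\mu$
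satisfies 2). By~\eqref{eq:J}, there are positive numbers
$\chi_\pm=(\kappa+o(1))\eps$ with
\[
 \tfrac12\e^{\chi_-t(w|k)}\le J_k\le2\e^{\chi_+t(w|k)}.
\]
Each $\gamma_w$ is injective, so
\begin{equation}\label{eq:cyl}
 \len[w]\le4\pi\e^{-\chi_-t(w)} .
\end{equation}
Now 2) and the SMB and Birkhoff theorems give
$h_\mu\ge\chi_-\bar\tau>0$.

For the upper bound, apply Lemma~\ref{lem:growth} to a whole circle.
The pieces with $|\gamma^kV|<\delta$ have total length $O(\delta)$.
The pieces of which less than half lies in $\Gamma_\delta$ have total
length $O(\sqrt\delta)$. By~\eqref{eq:compare}, the word $w$ of any
other piece $V$ satisfies
\begin{equation}\label{eq:large}
 \PP(w)\ge\frac{\delta}{4C_\delta}\,\e^{-\chi_+t(w)},
\end{equation}
because $|V|\ge\frac\delta2\e^{-\chi_+t(w)}$. By 2), we can therefore
fix $\delta$ so that, for every $k$, the words of length $k$
satisfying~\eqref{eq:large} have $\mu$-measure at least $1/2$. Given
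$\zeta>0$, those among them with $t(w)\le k(\bar\tau+\zeta)$ have
$\mu$-measure at least $1/4$ for large $k$. By~\eqref{eq:large} there
are $O(\e^{\chi_+k(\bar\tau+\zeta)})$ of them. The SMB theorem gives
$h_\mu\le\chi_+(\bar\tau+\zeta)$, and we let $\zeta\to0$.
\end{proof}

\subsection{The sign criterion and its consequences}

We can now state the main result. For each rule, the countable set
$\Sigma_0$ and the set $\Sigma$ of dimension zero are determined by
the system and by $(\tau_i)$, $(g_j)$ and $\iota$. They do not depend
on the threshold.

\begin{thm}\thmtitle{Sign criterion for periodic and chaotic
IETs}\label{thm:main}
Consider system~\eqref{eq:sys} under a family of
rules~\eqref{eq:rule}, and assume (A1)--(A3). For all sufficiently
small $\eps$, the following hold.
\begin{enumerate}
\item In the real case, and in the complex case with $\kappa<0$,
property (P) holds provided $\sigma\notin\Sigma$.
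\item In the complex case with $\kappa>0$, the IETs are not eventually
periodic for almost every state in $\cU$. If also (A4) holds and
$\sigma\notin\Sigma_0$, then (C) holds, and each of the measures has
entropy $(\kappa+o(1))\eps$ per unit time.
\item In the complex case, for every nonzero state in $\cU$, every
limit point of the running average of the IETs equals
$(\avg{1/T}^{-1}+o(1))\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
Claim 1) is Proposition~\ref{prop:P}. Claim 3) follows
from~\eqref{eq:rate} and Lemma~\ref{lem:cone}. If $\kappa>0$, the
bound~\eqref{eq:cyl} uses only~\eqref{eq:J}. It shows that each
infinite itinerary is followed by a null subset of each horizontal
circle. There are countably many eventually periodic words, so $(*)$
and Lemma~\ref{lem:cone} give the first part of 2). The second part is
Proposition~\ref{prop:C}.
\end{proof}

We apply the theorem to the relative threshold condition
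$\|x(t)-x(t_k)\|>\eps\|x(t)\|$. The ratio
$\|G(\tau)x-x\|/\|G(\tau)x\|$ equals $\tau$ times a function that is
smooth near $\tau=0$, where its value is $\|A_cx\|/\|x\|>0$. Fix
$\tau_*>0$ such that, on $[0,\tau_*]$, the matrix $G(\tau)$ is
invertible and the ratio is strictly increasing in $\tau$ for every
$x$. For small $\eps$, the ratio reaches $\eps$ at the time
\[
 \tau_e(x)=\eps\,\|x\|/\|A_cx\|+O(\eps^2).
\]
PETC with checking period $h$ triggers at the first multiple of $h$
that exceeds $\tau_e(x)$. Define
\[
 T_0(\theta):=\frac{\|e(\theta)\|}{\|A_ce(\theta)\|},\qquad
 T_\eta:=\eta\lceil T_0/\eta\rceil\quad(\eta>0).
\]

\begin{cor}\thmtitle{PETC with a small relative
threshold}\label{cor:petc}
Assume (A1). For each $h\in(0,\tau_*]$ there are a countable set
$\mathcal E_0(h)$ and a set $\mathcal E(h)$ of Hausdorff dimension
zero with the following property. Let $H\subset[0,\infty)$ be compact.
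For all sufficiently small $\eps$, and all $h>0$ with $h/\eps\in H$:
\begin{enumerate}
\item in the real case, or if $\kappa(T_\eta)<0$ for all $\eta\in H$,
property (P) holds provided $\eps\notin\mathcal E(h)$;
\item if $\kappa(T_\eta)>0$ for all $\eta\in H$, almost no state in
$\cU$ has eventually periodic IETs. If also
$\eps\notin\mathcal E_0(h)$, then (C) holds with entropy
$(\kappa(T_{h/\eps})+o(1))\eps$ per unit time.
\end{enumerate}
\end{cor}
\begin{proof}
Take $\tau_i=ih\le\tau_*$, $\sigma=\eps^2$ and
$g_i(x)=\|G(\tau_i)x-x\|^2/\|G(\tau_i)x\|^2$. Let $\iota(b)$ be the
first $i$ with $b_i=1$, or $r$ if there is none. Apart from $\sigma$,
these data depend only on $h$. Let $\mathcal E_0(h)$ and
$\mathcal E(h)$ be the sets of $\eps>0$ with $\eps^2\in\Sigma_0$ and
$\eps^2\in\Sigma$, respectively.

An admissible letter satisfies $\tau_e(x)\le\tau_i\le\tau_e(x)+h$. So
(A2) holds with constants that depend only on the system and $H$. By
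compactness of $H$, it suffices to treat sequences with $\eps\to0$ and
$h/\eps\to\eta\in H$.

In the complex case, $\kappa(T_\eta)\ne0$ forces $T_0$ to be
nonconstant, because $\avg\psi=0$. Then $T_0$ takes each value at
finitely many phases. Hence (A3) holds with $T=T_\eta$, and
$\kappa(T_{h/\eps})\to\kappa(T_\eta)$. For small $\eps$, the function
$\tau_e$ is also nonconstant on every plane near $E$, which gives
(A4). Now apply Theorem~\ref{thm:main}.
\end{proof}

The set $H$ may contain $0$, so the checking period can be arbitrarily
short compared with the IETs. In~\cite{RT}, regions are obtained by
rounding $\tau_e$ down. For a uniform grid, the same proof covers that
choice with the profile $\eta\lfloor T_0/\eta\rfloor$, provided
$\max H<\min_{x\ne0}\|x\|/\|A_cx\|$.

The profile $T_\eta$ depends only on $A_c$, whereas $\beta$ depends on
how $A_c$ splits into $A$ and $BK$. As a result, neither regime is
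exceptional.

\begin{prop}\thmtitle{Both signs occur on half-spaces}\label{prop:half}
Fix $A_c$ in the complex case, a matrix $B$ with $p^{T}B\ne0$, and
$\eta\ge0$ such that $T_\eta$ is not constant almost everywhere. For
the plants $A=A_c-BK$, the number $\kappa(T_\eta)$ is a nonzero linear
function of $K$.
\end{prop}
\begin{proof}
We have $\kappa(T_\eta)=\re(\beta\avg{T_\eta\e^{2\ii\theta}})$. The
real and imaginary parts of $v$ are independent, so $K\mapsto\beta$ is
a real-linear map onto $\mathbb C$. It remains to show that
$\avg{T_\eta\e^{2\ii\theta}}\ne0$.

The function $T_0^2$ is a nonconstant ratio of quadratic forms. It
therefore takes each value at most twice modulo $\pi$, and it is
monotone on the two arcs between its minimum and its maximum. Choose
$\phi(\theta)=c_1+c_2\cos(2\theta+c_3)$ that is positive on the
increasing arc and negative on the other. Then
$-\int\phi'T_\eta\,d\theta=\int\phi\,dT_\eta>0$, which proves the
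claim.
\end{proof}

The criterion also gives a design rule. When $\kappa(T_0)>0$, the
traffic can be made periodic by triggering earlier at the phases where
$\psi>0$. For $\rho>0$, let
\[
 T^\rho:=\begin{cases}\min\{T_0,(\rho\psi)^{-1/2}\}&\text{where }\psi>0,\\
 T_0&\text{elsewhere.}\end{cases}
\]
The function $\rho\mapsto\kappa(T^\rho)$ is continuous. It equals
$\kappa(T_0)$ for small $\rho$, then decreases strictly, and is
negative for large $\rho$. Let $\rho_*$ be its zero, and put
$T^*:=T^{\rho_*}$.

\begin{cor}\thmtitle{Least cost of periodic IETs}\label{cor:design}
In the complex case, suppose that $\kappa(T_0)>0$. Consider families
of rules that satisfy (A2) and (A3) and never trigger later than
$\tau_e$. If, for arbitrarily small $\eps$, the IETs of such a family
are eventually periodic on a subset of $\cU$ of positive measure, then
its profile satisfies
\[
 \avg{1/T}\ge\avg{1/T^*}>\avg{1/T_0}.
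\]
Conversely, there are such families that satisfy (P) for all small
$\eps$ and have $\avg{1/T}$ arbitrarily close to $\avg{1/T^*}$.
\end{cor}
\begin{proof}
We have $T\le T_0$ almost everywhere, and $\kappa(T)\le0$ by
Theorem~\ref{thm:main}. At each phase, $T^*$ minimizes
$1/s+\rho_*s\psi$ over $s\in(0,T_0]$. Hence
\[
 \avg{1/T}\ge\avg{1/T}+\rho_*\kappa(T)\ge\avg{1/T^*}.
\]
Also $T^*\le T_0$ and $T^*\ne T_0$, which gives the strict inequality.

For the converse, take $\rho$ slightly above $\rho_*$. Approximate
$T^\rho$ strictly from below by a positive $\pi$-periodic step
function $T$ with $\kappa(T)<0$ and with jumps at multiples of
$\pi/(2d)$, for some $d\ge2$. Its steps are determined by the signs of
\[
 g_j=|x_E|^2\sin(2\theta-j\pi/d)/|x|^2,\qquad j=1,\dots,d,
\]
which are ratios of quadratic forms. Add
$g_{d+1}=|x_F|^2/|x|^2-\delta$. When $b_{d+1}=0$ and the other bits
describe a step, assign the IET $\eps T$ of that step. Otherwise
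assign $a\eps$, with $0<a<\min_{x\ne0}\|x\|/\|A_cx\|$. Choose
$\sigma\notin\Sigma$ with $|\sigma|<\eps$. For small $\delta$ and
$\eps$, this rule never triggers later than $\tau_e$. It has profile
$T$, so Theorem~\ref{thm:main} gives (P).
\end{proof}

\begin{rem}\thmtitle{The borderline case}
If $\kappa=0$, both (P) and (C) can fail. Take $n=2$ and $A=0$ in the
complex case, so that $\beta=0$. Every $\gamma_i$ is then a rotation,
and $\gamma$ is an interval translation map~\cite{BK}. Suppose that
two regions have interior points and that the rotation angles and
$\pi$ are rationally independent. Every $\gamma_w$ has dense orbits,
so no itinerary is eventually periodic. The rotations commute, so the
number of itineraries of length $k$ grows polynomially, and the
entropy is zero.
\end{rem}

\section{Examples}

The signs in the following two examples are computed exactly. Both use
PETC with relative threshold $\eps$ and $0<h\le\eps$, and both have
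\[
 B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
 A_c=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
\]
Here $\lambda=\e^{2\pi\ii/3}$, $v=(1,\lambda)^T$,
$p^TB=\ii/\sqrt3$ and $\cU=\R^2$. A direct computation gives
\[
 T_0(\theta)^2=\frac{2-\cos(2\theta+2\pi/3)}{2-\cos2\theta}.
\]
The range of $T_0$ is $[(\sqrt5-1)/2,(\sqrt5+1)/2]$. Its interior
contains a multiple of every $\eta\in(0,1]$.

Regard $T_0$ as a function of $\varphi=2\theta+\varphi_0$, for a fixed
$\varphi_0$, and suppose that
\begin{equation}\label{eq:sym}
 T_0(\varphi)>T_0(-\varphi)\quad\text{for }0<\varphi<\pi .
\end{equation}
We claim that $\avg{T_\eta\sin\varphi}>0$ for all $\eta\in[0,1]$. This
is clear for $\eta=0$. For $\eta>0$, we have
$T_\eta(\varphi)\ge T_\eta(-\varphi)$ on $(0,\pi)$. Let $c$ be a
multiple of $\eta$ in the interior of the range of $T_0$. The sets
$\{T_0(\varphi)>c\}$ and $\{T_0(-\varphi)<c\}$ are open and nonempty,
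and they cover $(0,\pi)$. They therefore intersect, and on their
intersection the inequality is strict. This proves the claim.

\subsubsection*{Example 1}
Take a harmonic oscillator with velocity feedback,
\[
 A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 K=\begin{bmatrix}0&-1\end{bmatrix}.
\]
With $\varphi=2\theta+\pi/3$, we find $\psi=-\sin\varphi/\sqrt3$ and
\[
 T_0^2=\frac{2-\cos(\varphi+\pi/3)}{2-\cos(\varphi-\pi/3)} .
\]
On $(0,\pi)$ we have $T_0(\varphi)>1>T_0(-\varphi)$.
So~\eqref{eq:sym} holds, and $\kappa(T_\eta)<0$ for all
$\eta\in[0,1]$. For small $\eps\notin\mathcal E(h)$, the IETs from
every nonzero initial state become exactly periodic.

\subsubsection*{Example 2}
Take a linearized damped inverted pendulum with position feedback,
\[
 A=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad
 K=\begin{bmatrix}-2&0\end{bmatrix}.
\]
With $\varphi=2\theta+2\pi/3$, we find $\psi=2\sin\varphi/\sqrt3$ and
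\[
 T_0^2=\frac{2-\cos\varphi}{2-\cos(\varphi-2\pi/3)} .
\]
The numerator is even. For $\varphi\in(0,\pi)$, the denominator is
smaller at $\varphi$ than at $-\varphi$. So~\eqref{eq:sym} holds, and
$\kappa(T_\eta)>0$ for all $\eta\in[0,1]$. For every sufficiently
small $\eps$ and every $h\le\eps$, almost no initial state has
eventually periodic IETs. If also $\eps\notin\mathcal E_0(h)$, the
traffic is chaotic in the sense of (C).

The two loops have the same IET function and the same average IET to
first order in $\eps$. By~\eqref{eq:J}, the contraction or expansion
that separates them builds up over times of order $1/\eps$, that is,
over about $1/\eps^2$ events. A short simulation is therefore unlikely
to reveal the difference.

\section{Conclusion}

We studied fast region-based rules with quadratic boundaries, for
systems with a simple dominant mode and for initial states outside a
thin cone. Apart from a negligible set of thresholds, a real dominant
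mode or a negative value of $\kappa$ forces periodic IETs. A positive
value, with nondegenerate boundaries, forces chaotic IETs with
finitely many statistical steady states and a known entropy rate. Both
regimes occur for PETC at arbitrarily small thresholds, and a chaotic
loop can be made periodic at an explicit cost. Open problems include
the case $\kappa=0$, the behavior of the states outside $\cU$, and
bounds on the number and the periods of the patterns.

\begin{thebibliography}{99}

\bibitem{Fiter} C.~Fiter, L.~Hetel, W.~Perruquetti, and J.-P. Richard,
``A state dependent sampling for linear state feedback,''
\emph{Automatica}, vol.~48, 2012.

\bibitem{Heemels} W.~P.~M.~H. Heemels, M.~C.~F. Donkers, and
A.~R. Teel, ``Periodic event-triggered control for linear systems,''
\emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{Tabuada} P.~Tabuada, ``Event-triggered real-time scheduling
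of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control},
vol.~52, 2007.

\bibitem{RT} A.~Rajan and P.~Tallapragada, ``Analysis of inter-event
times in linear systems under region-based self-triggered control,''
arXiv:2212.14273.

\bibitem{Velasco} M.~Velasco, P.~Mart\'i, and E.~Bini, ``Equilibrium
sampling interval sequences for event-driven controllers,'' in
\emph{Proc. European Control Conference}, 2009.

\bibitem{PSH} R.~Postoyan, R.~G. Sanfelice, and W.~P.~M.~H. Heemels,
``Explaining the `mystery' of periodicity in inter-transmission times
in two-dimensional event-triggered controlled systems,''
\emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

\bibitem{RTplanar} A.~Rajan and P.~Tallapragada, ``Asymptotic behavior
of inter-event times in planar systems under event-triggered
control,'' arXiv:2201.02090.

\bibitem{GMavg} G.~de A. Gleizer and M.~Mazo Jr., ``Computing the
average inter-sample time of event-triggered control using
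quantitative automata,'' arXiv:2109.14391.

\bibitem{GMchaos} G.~de A. Gleizer and M.~Mazo Jr., ``Chaos and order
in event-triggered control,'' arXiv:2201.04462.

\bibitem{NPR} A.~Nogueira, B.~Pires, and R.~A. Rosales, ``Piecewise
contractions defined by iterated function systems,'' arXiv:1408.1663.

\bibitem{Chazelle} B.~Chazelle, ``Diffusive influence systems,''
\emph{SIAM J. Comput.}, vol.~44, 2015.

\bibitem{GP} J.~P. Gaiv\~ao and B.~Pires, ``Multi-dimensional
piecewise contractions are asymptotically periodic,''
arXiv:2405.08444.

\bibitem{JL} S.~Jain and C.~Liverani, ``Piecewise contractions,''
arXiv:2404.02371.

\bibitem{Gaivao} J.~P. Gaiv\~ao, ``Hausdorff dimension of the
exceptional set of interval piecewise affine contractions,''
arXiv:2211.14140.

\bibitem{LY} A.~Lasota and J.~A. Yorke, ``On the existence of
invariant measures for piecewise monotonic transformations,''
\emph{Trans. Amer. Math. Soc.}, vol.~186, 1973.

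\bibitem{Pesin} Ya.~B. Pesin, ``Dynamical systems with generalized
hyperbolic attractors: hyperbolic, ergodic and topological
properties,'' \emph{Ergodic Theory Dynam. Systems}, vol.~12, 1992.

\bibitem{CM} N.~Chernov and R.~Markarian, \emph{Chaotic Billiards}.
American Mathematical Society, 2006.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real
Algebraic Geometry}. Springer, 1998.

\bibitem{BK} M.~Boshernitzan and I.~Kornfeld, ``Interval translation
mappings,'' \emph{Ergodic Theory Dynam. Systems}, vol.~15, 1995.

\end{thebibliography}
\end{document}
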